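# A SHORT PROOF OF THE BASIC CONSTRUCTION THEOREM IN PARAMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Let a rectangle be decomposed into finitely many convex polygons, for instance by a linear program with a nonempty bounded feasible set and two parameters in the objective function. We reprove the theorem of Klein Haneveld, van der Meer and Peters that a proper subregion, made of these polygons and bounded by a simple circuit, can be enlarged by one polygon so that its boundary is again a simple circuit. The polygon is simply the last neighbour reached by a walk outside the circuit. The proof needs no induction or descent, and the only topological theorem it uses is the Jordan curve theorem for polygons.

*Key words:* Parametric Linear Programming, Basic Construction Theorem, Shelling, Jordan Curve Theorem.

## 1. Basic concepts

Our starting point is the linear program

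$$\text{(P)}\qquad h(\lambda,\mu)=\max_{x\in F}\,(c_0+\lambda c_1+\mu c_2)'x,\qquad F=\{x\in\mathbf R^n\mid Ax\le b,\ x\ge 0\},$$

with an $m\times n$ matrix $A$ and real parameters $\lambda,\mu$. Throughout, $F$ is nonempty and bounded. We write cl, int and bd for closure, interior and boundary, and $[p,q]$ for the segment from $p$ to $q$.

The function $h$ is affine on each of finitely many convex areas. Klein Haneveld, van der Meer and Peters [1] assemble these areas one at a time, keeping the assembled region bounded by a simple circuit. Their Basic Construction Theorem [1, Theorem 5] says that this process cannot get stuck. In topology the fact is classical, as the extendable shellability of two-dimensional discs and spheres; see Sanderson [2], Moise [3] and Danaraj and Klee [4]. The proofs known to us, including that of [1], use induction or descent: an unsuitable area cuts off a piece of the figure, and the search is repeated in that piece.

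Here a suitable area is named at once and checked by a single separation argument. Both ingredients are old. One is the observation that the last vertex reached in a search of a connected graph is not a cut vertex (cf. [5, Section 1.4]). The other is the usual argument that two disjoint arcs outside a circuit cannot have interlacing ends. We have not seen them combined for this purpose.

The construction theorem is Theorem 4 below, and its proof uses nothing about (P). The three statements before it connect it with (P). They are in substance those of [1] (see also [6]), and we include their short proofs.

Let $g_1,\dots,g_K$ be the distinct affine functions of $(\lambda,\mu)$ obtained by evaluating the objective at the extreme points of $F$. Then $h=\max_i g_i$. Put

$$V_i=\{(\lambda,\mu)\mid g_i(\lambda,\mu)\ge g_k(\lambda,\mu)\text{ for all }k\}.$$

**Theorem 1.** *The $V_i$ are closed convex polyhedral sets that cover $\mathbf R^2$. For $i\ne k$, the set $V_i\cap V_k$ lies on a line and is a face, possibly empty, of both.*

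**Proof.** The first assertion is immediate. The affine function $g_i-g_k$ is not identically zero, it is nonnegative on $V_i$, and $V_i\cap V_k$ is the part of $V_i$ where it vanishes. The same holds with $i$ and $k$ interchanged. ∎

In the presence of degeneracy one works with bases rather than extreme points. For a basis matrix $B$ of $(A\ I)$, let $V(B)$ be the set of parameter values at which its reduced costs satisfy the simplex optimality criterion. Put $b(\epsilon)=b+(\epsilon,\dots,\epsilon^m)'$, and call $B$ *lexicographically feasible* if $B^{-1}b(\epsilon)>0$ for all small $\epsilon>0$.

**Corollary 2.** *Theorem 1 also holds for the distinct sets $V(B)$ with $B$ lexicographically feasible.*

**Proof.** Every component of every $B^{-1}b(\epsilon)$ is a nonzero polynomial in $\epsilon$. So for a fixed small $\epsilon>0$ the problem with right-hand side $b(\epsilon)$ is nondegenerate, and its feasible bases are the lexicographically feasible ones. Its feasible set contains $F$ and has the same recession cone, hence is nonempty and bounded. A nondegenerate basic feasible solution is optimal exactly when the simplex criterion holds, and reduced costs do not depend on the right-hand side. Thus the $V(B)$ are the sets $V_i$ of the perturbed problem. ∎

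**Corollary 3.** *Let $B$ be lexicographically feasible, and let $V=V(B)$ have interior points. Let $u$ be a relatively interior point of a boundary edge $L$ of $V$, with outward normal $\nu$. For small $\tau>0$, the lexicographic simplex method at $u+\tau\nu$, started from $B$, ends in a basis $B'$ with $\operatorname{int}V(B')\neq\emptyset$ and $V\cap V(B')=L$.*

**Proof.** The method is the ordinary simplex method for the nondegenerate perturbed problem, so it terminates. The signs of all reduced costs are constant for small $\tau>0$. Hence $V(B')$ contains $u+\tau\nu$ for all such $\tau$, and therefore also $u$. In particular $V(B')\ne V$. By Corollary 2, $V\cap V(B')$ is a face of $V$ that lies on a line and contains $u$, so it is $L$. Since $V(B')$ contains $L$ and a point off its line, it has interior points. ∎

Now fix a rectangle $\mathscr X=[0,\lambda_{\max}]\times[0,\mu_{\max}]$ with positive sides. Intersect it with the sets of Theorem 1, or with those of Corollary 2. The intersections having interior points are called *areas* and are denoted by $Z_1,\dots,Z_N$. The other intersections lie on finitely many lines, so the areas, being closed, cover $\mathscr X$. From here on we use only the following property.

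> (D) $Z_1,\dots,Z_N$ are convex polygons with nonempty, pairwise disjoint interiors, and their union is $\mathscr X$.

The areas and the set $Z_0=\operatorname{cl}(\mathbf R^2\setminus\mathscr X)$ are called *cells*. The extreme points of the areas are the *vertices*. They cut the boundaries of the areas into segments, the *edges*. Each edge is contained in two cells, one on either side, and its relative interior meets no other cell.

A *walk* is a polygonal path that avoids the vertices and has no corner or endpoint on an edge. It therefore enters the interior of every area it touches. Any finitely many points off the edges that lie in one open connected set can be joined by a walk in that set: take a polygonal path and perturb it slightly.

We use the Jordan curve theorem in its polygonal form [5, Theorem 4.1.1].

> *The complement of a simple closed polygon $C$ in $\mathbf R^2$ has exactly two components, the bounded inside and the unbounded outside, and each has boundary $C$.*

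In particular, a path changes sides each time it crosses $C$.

As in [1], a *ring* $R=(e_1,\dots,e_t)$ is a simple circuit of vertices and edges, and $Y(R)$ is the polygon it traces. The interior of each cell lies on one side of $Y(R)$, and $I(R)$ is the set of indices of the areas lying inside. Of the two cells at an edge of $Y(R)$, one lies inside and the other, the *outer cell* of the edge, lies outside. An outer cell other than $Z_0$ is a *neighbour* of $R$.

Let $S$ be the ring bounding an area $Z_j$ with $j\notin I(R)$. Suppose that $Z_j\cap Y(R)$ is a single path with at least one edge; this is the condition for combining rings in [1]. The remaining parts of $R$ and $S$ are then two paths that share only their ends, and they form a ring $R\,\&\,S$. Its edges are those belonging to exactly one of $R$ and $S$. Counting crossings modulo 2 along a walk that starts outside $\mathscr X$ gives $I(R\,\&\,S)=I(R)\cup\{j\}$.

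**Theorem 4 (Basic Construction Theorem).** *Assume* (D), *and let $R$ be a ring with $I(R)\ne\{1,\dots,N\}$. Then some area $Z_j$ with $j\notin I(R)$ meets $Y(R)$ in a single path with at least one edge. Hence, if $S$ is the ring of $Z_j$, then $R\,\&\,S$ is a ring with index set $I(R)\cup\{j\}$.*

**Proof.** Put $Y=Y(R)$. Since $Y\ne\operatorname{bd}\mathscr X$, some edge of $Y$ is not on $\operatorname{bd}\mathscr X$, so $R$ has a neighbour. The outside of $Y$ is open and connected, so it contains a walk that starts outside $\mathscr X$ and enters every neighbour. List the neighbours in order of first entry, and *let $Z$ be the last*.

Let $U$ be the component of $\mathbf R^2\setminus(Y\cup Z)$ in which the walk starts; it lies outside $Y$. Before reaching $Z$ the walk stays in $U$, and it visits the interiors of $Z_0$ and of all the other neighbours. These interiors are connected and miss $Y\cup Z$. Hence:

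> (∗) If an edge of $Y$ is not contained in $Z$, the interior of its outer cell lies in $U$.

The set $Z\cap Y$ consists of vertices and edges. Suppose that vertices $p$ and $q$ lie in different components of it. Then each of the two arcs of $Y$ from $p$ to $q$ has an edge not contained in $Z$. Choose one on each arc, with midpoints $v$ and $w$. Join $v$ to $w$ by a simple polygonal path through $U$, as (∗) permits, and by another through the inside of $Y$. The two paths form a simple closed polygon $C$ that misses $Z$ and meets $Y$ only at $v$ and $w$, where it crosses $Y$. The arc from $p$ to $q$ through $v$ crosses $C$ exactly once, so $p$ and $q$ lie on opposite sides of $C$. But $[p,q]\subset Z$ misses $C$, a contradiction.

Thus $Z\cap Y$ is connected. It contains an edge because $Z$ is a neighbour. It is not all of $Y$, because a convex set containing $Y$ contains the inside of $Y$. So it is a path with at least one edge. ∎

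In words: walk about outside the ring, beginning outside the rectangle, until every neighbour has been seen. The one seen last can be added.

## 2. The construction method

The proof translates into the following procedure for any decomposition satisfying (D).

*Step 1.* Let $R$ be the ring of an area containing $(0,0)$.

*Step 2.* If $Y(R)=\operatorname{bd}\mathscr X$, stop.

*Step 3.* Starting outside $\mathscr X$, walk outside $Y(R)$ until every neighbour has been entered. Let $S$ be the ring of the neighbour that completes the list.

*Step 4.* Replace $R$ by $R\,\&\,S$ and return to Step 2.

**Comments.** The corner $(0,0)$ stays on the ring. For the walk one may therefore start outside $\mathscr X$ near this corner and make one tour of the ring, keeping close to its outer side. For problem (P), Corollary 3 supplies the tableau of the next area whenever the walk crosses an edge between two areas. The algorithm of [1] tests candidates one after another, whereas Step 3 needs no test of whether $R\,\&\,S$ is a ring. It does have to remember which neighbours it has seen, and we make no claim about running time.

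**Proof of the algorithm.** The proof of Theorem 4 applies to every walk allowed in Step 3. So each pass through Step 4 produces a ring enclosing exactly one more area. After $N-1$ passes all areas are enclosed and the procedure stops. ∎

## 3. Numerical example

Take $\mathscr X=[0,3]^2$ and the problem

$$\max\ (\lambda-1)x_1+(\lambda-2)x_2+(\mu-1)x_3+(\mu-2)x_4,\qquad 0\le x_1,\dots,x_4\le 1.$$

The areas are nine unit squares, which we number as follows:

$$\begin{array}{|c|c|c|}\hline Z_7&Z_8&Z_9\\\hline Z_4&Z_5&Z_6\\\hline Z_1&Z_2&Z_3\\\hline\end{array}$$

Let $I(R)=\{1,2,3,4,7,8\}$. The neighbours are $Z_5$, $Z_6$ and $Z_9$. The square $Z_6$ cannot be added, since it meets the ring in its bottom edge and in the isolated point $(2,2)$. No walk selects it, because $Z_5$ can be reached only through $Z_6$. Table 1 shows one way to complete the figure. At the first step, the walk through $Z_0,Z_6,Z_5,Z_6,Z_9$ would have selected $Z_9$ instead.

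**Table 1.** Completion of the figure

| Step | Neighbours | Cells visited | Area added |
|---|---|---|---|
| 1 | $Z_5,Z_6,Z_9$ | $Z_0,Z_9,Z_6,Z_5$ | $Z_5$ |
| 2 | $Z_6,Z_9$ | $Z_0,Z_9,Z_6$ | $Z_6$ |
| 3 | $Z_9$ | $Z_0,Z_9$ | $Z_9$ |

## 4. Remarks

(A) A proof by descent must establish three facts about the plane before it can appeal to finiteness.

1. An unsuitable neighbour cuts off a hole.
2. This hole contains another neighbour.
3. Any hole cut off by the second neighbour lies strictly within the first hole.

The proof of Theorem 4 defines no holes and never compares two candidates. It needs only the connectedness of the two sides of $Y$ and one crossing of $C$.

(B) Contact along edges and contact at isolated vertices are handled by the same argument. The distinction matters. The proof in [1] looks for a neighbour that leaves the interior of the union simply connected, and this is weaker than the ring property: $Z_6$ in Section 3 passes that test but cannot be added.

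(C) Every admissible area is selected by some walk. Indeed, let a neighbour $Z$, with ring $S$, meet $Y(R)$ in a single path. The outside of $Y(R\,\&\,S)$ is open and connected, misses $Y(R)\cup Z$, and contains the interiors of $Z_0$ and of all other neighbours. A walk can visit these first and then enter $Z$ across an edge not on $Y(R)$.

(D) Theorem 4 does not require the assumptions of [1] that the ring start at $(0,0)$, that $F$ have interior points, or that $c_1$ and $c_2$ be independent. Nor need the polygons meet face to face. The argument is, however, confined to the plane. For three-dimensional balls, the corresponding process of adding cells can get stuck [7].
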